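# The Cost of HSIC Sensitivity Maps: Near-Linear Algorithms for Convex Summaries and Matching Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity map of the Hilbert-Schmidt independence criterion (HSIC) is its gradient with respect to the $n$ observations. It is used to rank features, flag examples and orient causal relations. The exact map takes order $n^2$ kernel evaluations, and its random Fourier approximation can take as many feature evaluations at the statistical accuracy $n^{-1/2}$. We determine, up to logarithmic factors, what this accuracy costs for kernels with bounded feature maps and first derivatives, accessed as black boxes. One computation of near-linear cost approximates simultaneously all symmetric, convex, Lipschitz summaries of the sensitivity magnitudes. These include the root-mean-square feature sensitivities used for feature ranking and causal inference. The sorted list of magnitudes costs $n^{4/3}$ evaluations, and the map itself costs $n^{3/2}$. We also determine the dependence on the accuracy. The algorithms apply to every dataset in every dimension. The lower bounds are unconditional in the black-box model and persist when Gaussian random features are available. For summaries, once the tolerance is a polylogarithmic factor below the statistical one, the lower bound holds for each symmetric norm individually.

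## 1 Introduction

A dependence measure reports how strongly two random vectors are related. An analyst usually also wants to know which variables and which observations produce the relation. The Hilbert-Schmidt independence criterion (HSIC) of Gretton et al. (2005) answers the first question for nonlinear relations. For the second, Pérez-Suay and Camps-Valls (2016) proposed to differentiate HSIC with respect to every entry of the data matrix. They ranked features and examples by mean squares of this *sensitivity map*, and combined feature sensitivities into a causal score. Johnson et al. (2020) developed such derivatives for other kernel methods.

The exact map has quadratic cost, so Pérez-Suay and Camps-Valls also gave a version built on $D$ random Fourier features (Rahimi and Recht, 2007). Its error decays as $D^{-1/2}$, whereas the sampling error decays as $n^{-1/2}$. Keeping the first below the second can require $D$ of order $n$, and the cost is then quadratic again. This leaves open how cheaply dependence can be interpreted without losing statistical accuracy.

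Much has since been learned about accelerating the *value* of a kernel statistic, through sketches (Phillips and Tai, 2020b), compression (Domingo-Enrich et al., 2023) and other subquadratic tests (Choi and Kim, 2024; Choi et al., 2026). A sensitivity map, however, consists of signed kernel sums at all $n$ examples. Fast methods for such sums typically assume low dimension (Greengard and Strain, 1991), nonnegative weights (Backurs et al., 2021) or an essentially sparse kernel matrix (Indyk et al., 2025). Wagner (2026) gives recent per-query bounds for the Gaussian kernel.

The strongest general tool we know of is discrepancy-based thinning. It evaluates a kernel mean to accuracy $b$ from about $1/b$ points (Phillips and Tai, 2020a; Dwivedi and Mackey, 2021; Shetty et al., 2022). Applied to the map, it gives a cost of about $n^{3/2}$. We show that this is optimal for the map, and polynomially too large for most of the quantities that are read from it.

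Let $\tau$ denote the Euclidean error in a normalized column of the map, so that $\tau=1$ corresponds to root-mean-square error $n^{-1/2}$. For kernels with bounded feature maps and first derivatives, the contributions are as follows. Logarithmic factors are omitted.

- **Convex summaries cost $n/\tau$.** We compute one surrogate vector on which every symmetric, convex, 1-Lipschitz function is correct within $\tau$. This covers mean absolute values, root mean squares, maxima and averages of the $k$ largest magnitudes.

- **The sorted magnitudes cost $(n/\tau)^{4/3}$.** The distribution of sensitivities across examples can thus be recovered polynomially faster than the map, which costs $n^{3/2}/\tau$.

- **All three costs are optimal for black-box kernels.** The first lower bound holds for every symmetric norm when $n^{-1}\le\tau\le(\log n)^{-2}$. The other two hold when $n^{-1/2}\le\tau\le1$. At the lower end of each range the cost reaches $n^2$.

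Several ingredients are borrowed. Our thinning step is the self-balancing walk of Alweiss et al. (2021), used as in the thinning papers above. Evaluating many cases coarsely and a few accurately is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). That method already gives nearly inverse-square cost for individual nested averages and risk measures (Giles and Haji-Ali, 2019). Symmetric norms have been treated in a unified way in streaming (Błasiok et al., 2017) and, through top-$k$ sums, in approximation algorithms (Chakrabarty and Swamy, 2019). Tian et al. (2017) showed that a population of parameters can be easier to learn than its members, and multiscale couplings are standard for Wasserstein distances (Fournier and Guillin, 2015). To our knowledge, the first two bounds above and the matching lower bounds are new.

Section 2 sets up the notation and shows how to access single rows of the map. Section 3 states the main theorems and describes the algorithms. Section 4 draws consequences for feature selection, causal inference and other kernel sums, and Section 5 concludes. The main proofs are in Appendices A and B.

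## 2 Efficient access to sensitivity maps

Consider observations $(\mathbf x_i,\mathbf y_i)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, $i=1,\dots,n$, and put $d=d_x+d_y$. The kernels $K_x,K_y$ have differentiable feature maps $\phi,\psi$. Throughout we assume:

**(B)** At the sample points, $\phi$, $\psi$ and each of their first partial derivatives have norm at most one.

The Gaussian kernel satisfies (B) when lengths are measured in bandwidths. Any kernel with a bounded feature map and bounded first derivatives satisfies it after rescaling.

A *call* returns the value of one kernel at a pair of sample points, together with its gradient in the first argument. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\log(2nd/\delta)$, where $\delta$ is the failure probability.

### 2.1 Kernel dependence and its sensitivity map

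Let $\mu_x,\mu_y,\mu_{xy}$ be the sample means of $\phi$, $\psi$ and $\phi\otimes\psi$. The empirical criterion is

$$
\mathrm{HSIC}=\frac1{n^2}\operatorname{Tr}(\mathbf K_x\mathbf H\mathbf K_y\mathbf H)=\|\mathcal C\|^2,\qquad \mathcal C=\mu_{xy}-\mu_x\otimes\mu_y,
$$

where $\mathbf H$ is the centering matrix. Its gradient is the sensitivity map $\mathbf S\in\mathbb R^{n\times d}$. We work with the normalized map $\mathbf G=(n/2)\mathbf S$. For a feature $j$ of $\mathbf x$,

$$
G_{ij}=\big\langle\mathcal C,\ \partial_j\phi(\mathbf x_i)\otimes(\psi(\mathbf y_i)-\mu_y)\big\rangle. \tag{1}
$$

Equivalently,

$$
G_{ij}=\frac1n\sum_{l}\partial_jK_x(\mathbf x_i,\mathbf x_l)\,\big[K_y(\mathbf y_i,\mathbf y_l)-m_i-m_l+\bar m\big], \tag{2}
$$

where $m_i=\langle\psi(\mathbf y_i),\mu_y\rangle$ and $\bar m$ is the average of the $m_i$. The formulas for features of $\mathbf y$ are symmetric. Since $\|\mathcal C\|\le1$, we have $|G_{ij}|\le2$.

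We study $d+1$ *score vectors* $\mathbf r\in[0,2]^n$. For each feature $j$ there is the vector $r_i=|G_{ij}|$. The last one is the relevance of the examples, $r_i=(d^{-1}\sum_jG_{ij}^2)^{1/2}$. An entrywise error $b$ in $\mathbf G$ changes each score by at most $b$.

The feature sensitivity of Pérez-Suay and Camps-Valls is $s_j=n^{-1}\sum_iS_{ij}^2$. We use its normalized square root

$$
R_j=\Big(\frac1n\sum_iG_{ij}^2\Big)^{1/2}=\frac n2\sqrt{s_j}.
$$

### 2.2 Setting the accuracy

We ask for Euclidean error $\tau$ in a score vector, or for error $\tau$ in a function of it that is 1-Lipschitz in the Euclidean norm. For $R_j$ this means error $\tau/\sqrt n$. The sampling error of $R_j$ is $O(n^{-1/2})$, as shown in Section 4.1, so we call $\tau=1$ the statistical accuracy. It is important to control the square root. Near independence, $R_j^2$ is of order $1/n$, and an error $n^{-1/2}$ in $R_j^2$ would erase it.

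Random Fourier features do not reach this accuracy cheaply. Put half the sample at $(0,0)$ and half at $(1,1)$, and use Gaussian kernels. Let $\hat k_x,\hat k_y$ be averages of $D$ random cosines $t\mapsto\cos(wt)$. The randomized map gives

$$
R_1=\tfrac14\,|\hat k_x'(1)|\,\big(1-\hat k_y(1)\big).
$$

By the delta method, its error has exact order $D^{-1/2}$. The method therefore needs order $n^2/\tau^2$ feature evaluations on this dataset.

### 2.3 Randomized access to the rows

Our algorithms evaluate selected rows of $\mathbf G$ at selected accuracies. There are two ways to do so.

**Lemma 1.** *Assume (B) and let $0<b\le1$. A randomized preprocessing step defines a matrix $\hat{\mathbf G}$ such that $\max_{ij}|\hat G_{ij}-G_{ij}|\le b$ with probability at least $1-\delta$. Either of the following costs can be achieved:*

*(i) $\widetilde O(n+b^{-2})$ calls for preprocessing and $\widetilde O(1/b)$ calls per row of $\hat{\mathbf G}$;*

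*(ii) $\widetilde O(n+\sqrt n/b)$ calls for preprocessing and $O(n)$ calls per row.*

The second option is needed because of the centering in (2). Evaluating even one row directly requires all the $m_l$, and hence $n^2$ calls.

## 3 The cost of sensitivity maps

### 3.1 Three ways to read a map

Call $\Phi:\mathbb R^n\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *convex summary* is a symmetric convex function that is 1-Lipschitz in the Euclidean norm. Examples are $\|\mathbf r\|_1/\sqrt n$, the norms $\|\mathbf r\|_p$ for $2\le p\le\infty$, and the sum of the $k$ largest magnitudes divided by $\sqrt k$. Write $\mathbf r^\downarrow$ for the nonincreasing rearrangement of $\mathbf r$.

**Theorem 1 (algorithms).** *Assume (B) and let $0<\tau\le1$. For every dataset, each of the following can be computed, for all $d+1$ score vectors at once, with probability at least $1-\delta$.*

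*(a) With $\widetilde O(n/\tau)$ calls, a vector $\tilde{\mathbf r}$ such that*

$$
\Phi(\tilde{\mathbf r})\le\Phi(\mathbf r)\le\Phi(\tilde{\mathbf r})+\tau\qquad\text{for every convex summary }\Phi .
$$

*(b) With $\widetilde O((n/\tau)^{4/3})$ calls, a vector $\tilde{\mathbf r}$ such that $\|\tilde{\mathbf r}-\mathbf r^\downarrow\|_2\le\tau$.*

*(c) With $\widetilde O(n^{3/2}/\tau)$ calls, every entry of $\mathbf G$ within $\tau/\sqrt n$, and hence $\mathbf r$ within Euclidean error $\tau$.*

*The number of further arithmetic operations obeys the same bounds multiplied by $d$.*

The three guarantees correspond to three classes of 1-Lipschitz functions of $\mathbf r$. Part (c) serves all of them, part (b) the symmetric ones, and part (a) the symmetric convex ones.

For the lower bounds, the algorithm knows the data, learns the kernels only through calls, and must work for all kernels satisfying (B). We also allow it either one of the following extensions.

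- **Model F.** A call may return the value and gradient of a random feature at a sample point. The features are independent centered Gaussian processes whose covariance is the kernel.
- **Model K.** A call may return a derivative of a kernel of any order, at any pair of points, inside or outside the sample.

**Theorem 2 (lower bounds).** *Let $n$ be sufficiently large, $d_x=d_y=1$, and $r_i=|G_{i1}|$. In each of Models F and K, a randomized adaptive algorithm with success probability at least $2/3$ needs the following numbers of calls in the worst case.*

*(a) Let $\Phi$ be any symmetric norm, scaled so that its Euclidean Lipschitz constant is one. For $n^{-1}\le\tau\le(\log n)^{-2}$, estimating $\Phi(\mathbf r)$ within $\tau$ needs $c\,n/(\tau\log^3n)$ calls.*

*(b) For $n^{-1/2}\le\tau\le1$, estimating $\mathbf r^\downarrow$ within Euclidean error $\tau$ needs $c\,(n/\tau)^{4/3}/\log^2n$ calls.*

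*(c) For $n^{-1/2}\le\tau\le1$, estimating $\mathbf r$ within Euclidean error $\tau$ needs $c\,n^{3/2}/(\tau\log^2n)$ calls.*

By part (a), the cost of a symmetric norm depends, up to logarithms, only on its Lipschitz constant. Moreover, approximating all convex summaries is essentially no harder than approximating any one such norm.

The hard kernels in Theorem 2 are smooth but not shift-invariant. The theorem does not restrict algorithms that exploit the formula of a particular kernel, such as the fast Gauss transform.

### 3.2 Computing all convex summaries

Let $F(k)$ be the sum of the $k$ largest scores. We estimate all the $F(k)$, with errors proportional to $\sqrt k$, and then rebuild a vector from them.

Let $\eta$ be $\tau$ divided by a logarithmic factor fixed in Appendix A.3. For $s=0,\dots,\lfloor\log_4n\rfloor$, apply Lemma 1 with $b_s=2^{-s}\eta$. Subtract $3b_s$ from the resulting scores to obtain $\mathbf r^{(s)}$. Then

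$$
r_i-4b_s\le r_i^{(s)}\le r_i-2b_s,\qquad 0\le r_i^{(s)}-r_i^{(s-1)}\le6b_s. \tag{3}
$$

Because the approximations increase with $s$, an example below a threshold never contributes noise above it.

Let $I_s$ contain each example independently with probability $4^{-s}$. Only the rows in $I_s\cup I_{s+1}$ are evaluated at level $s$. Define

$$
\hat\Psi_s(t)=\sum_i(r_i^{(0)}-t)_++\sum_{u=1}^s4^u\sum_{i\in I_u}\Big[(r_i^{(u)}-t)_+-(r_i^{(u-1)}-t)_+\Big],
$$

$$
\hat F(k)=\min_{-4\le t\le2}\big\{kt+\hat\Psi_{\lfloor\log_4k\rfloor}(t)\big\}. \tag{4}
$$

We will prove that $|\hat F(k)-F(k)|\le\eta'\sqrt k$ for a known $\eta'=\widetilde O(\eta)$. Let $\tilde F$ be the least concave nondecreasing majorant of the points $(0,0)$ and $(k,\hat F(k)-\eta'\sqrt k)$, $1\le k\le n$. The output is

$$
\tilde r_k=\tilde F(k)-\tilde F(k-1).
$$

### 3.3 Computing the sorted scores

Without convexity, top-$k$ sums at this accuracy no longer suffice. We instead refine a histogram. Again let $\eta$ be $\tau$ divided by a logarithmic factor, and put

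$$
b_s=2^{-s}(\eta^4/n)^{1/3},\qquad T_s=\lceil n2^{-s}\rceil .
$$

Stop at the first level $L$ with $b_L\le\eta/\sqrt n$. Let $q_i^{(s)}$ be the score given by Lemma 1(i) at accuracy $b_s$, rounded to the grid $b_s\mathbb Z$. Let $\lambda_s$ be its empirical distribution over all examples.

Compute $\lambda_0$ by evaluating every row. For each $s\ge1$, sample $T_s$ examples uniformly with replacement. Let $\hat P_s$ be the empirical transition matrix from $q^{(s-1)}$ to $q^{(s)}$ on this sample, with unobserved states left in place. Form

$$
\hat\lambda=\lambda_0\hat P_1\cdots\hat P_L. \tag{5}
$$

The output consists of the averages of the quantile function of $\hat\lambda$ over $n$ equal intervals, listed in nonincreasing order.

## 4 Consequences

### 4.1 Feature selection

Suppose the observations are i.i.d. and (B) holds everywhere. Let $g_j(\mathbf x,\mathbf y)$ be (1) with population means in place of sample means, and put $R_j^*=(\mathbb Eg_j^2)^{1/2}$.

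**Corollary 1.** *For every distribution, $\mathbb E|R_j-R_j^*|\le9/\sqrt n$. For $n\ge3$, $\widetilde O(n)$ calls and $\widetilde O(nd)$ operations give estimates satisfying*

$$
\max_j|\tilde R_j-R_j|\le\frac1{\sqrt n\,\log n}
$$

*with probability at least $1-1/n$.*

*Proof.* Each of the three sample means has expected error at most $n^{-1/2}$ in norm. Hence $\mathcal C$ has expected error at most $3/\sqrt n$, and (1) gives $\mathbb E\max_i|G_{ij}-g_j(\mathbf x_i,\mathbf y_i)|\le7/\sqrt n$.

Let $A$ be the sample mean of $g_j^2$. If $R_j^*>0$, then $|\sqrt A-R_j^*|\le|A-R_j^{*2}|/R_j^*$. Since $|g_j|\le2$, the right side has expectation at most $2/\sqrt n$. If $R_j^*=0$, then $A=0$ almost surely. This proves the first claim. The second is Theorem 1(a) with $\Phi=\|\cdot\|_2$ and $\tau=1/\log n$. ∎

In particular, $\sqrt n(\tilde R_j-R_j)\to0$ in probability. The near-linear estimator therefore inherits every limit law of $\sqrt n(R_j-R_j^*)$. This includes independence, and sequences along which the distribution and the dimension change.

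### 4.2 Causal inference

The causal score of Pérez-Suay and Camps-Valls compares two regressions between scalar variables. In each direction it adds the sensitivities of the regressor and the residual. With mean-square sensitivities, its sign is determined by which direction has the larger value of $(R_1^2+R_2^2)^{1/2}$.

Given the residuals, Corollary 1 approximates both values within $\sqrt2/(\sqrt n\log n)$. With high probability, a near-linear computation thus reproduces the quadratic-time decision whenever the two values differ by more than $3/(\sqrt n\log n)$.

### 4.3 Other kernel sums

The algorithms use HSIC only through Lemma 1.

**Corollary 2.** *Let $\mathbf K$ be a positive semidefinite $n\times n$ matrix with diagonal at most one, and let $\mathbf v,\mathbf z\in[-1,1]^n$. The guarantees of Theorem 1 for $\mathbf r$ hold for $r_i=|n^{-1}(\mathbf K\mathbf v)_i-z_i|$, with a call meaning one entry of $\mathbf K$.*

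*Proof.* Write $K_{il}=\langle\xi_i,\xi_l\rangle$. Thinning the vectors $v_l\xi_l$ by Lemma 2 below gives option (i) of Lemma 1. Exact evaluation of rows gives option (ii). ∎

For example, $\|\mathbf K\mathbf v\|_2$ can be estimated within $\sqrt n$ from $\widetilde O(n^{3/2})$ entries, with no sparsity or sign assumption. The corollary also covers witness functions of two-sample statistics and residuals of kernel predictors with such coefficients.

## 5 Conclusions

For black-box kernels at statistical accuracy, convex summaries, sorted scores and the full sensitivity map have cost exponents $1$, $4/3$ and $3/2$. The feature sensitivities and the causal score fall in the cheapest class. They can be computed in near-linear time, for every dataset and every kernel satisfying (B), with an error that is negligible on the $n^{-1/2}$ scale.

The guarantees are additive, and we have neither optimized the logarithmic factors nor run experiments. We also leave open whether the lower bounds survive when Models F and K are granted together.

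## A Proofs of the upper bounds

Put $\Lambda=C\log(2nd/\delta)$, with $C$ large enough for union bounds over polynomially many events in $n$ and $d$. We first recall the concentration inequality that we use.

**Theorem (Bernstein).** *Let $X_i$ be independent and centered, with $|X_i|\le\beta$ and total variance at most $v$. With probability at least $1-2e^{-\Lambda}$,*

$$
\Big|\sum_iX_i\Big|\le\sqrt{2v\Lambda}+\beta\Lambda .
$$

In particular, a subset sampled at rate $p$ has size $O(np+\Lambda)$ with high probability. A run that exceeds its budget is stopped and counted as a failure.

### A.1 Thinning

The next lemma is a form of the results of Alweiss et al. (2021), Dwivedi and Mackey (2021) and Shetty et al. (2022). We include a proof for completeness.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ lie in the unit ball of a Hilbert space, with mean $\mu$, and let $N\le n$ be a power of two. With $O(n+N^2\log n)$ inner products and operations, one can draw a nonnegative combination $\hat\mu$ of at most $N$ of the $\xi_i$, of total weight at most two, such that for each fixed $\theta$,*

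$$
\mathbb P\big(|\langle\theta,\hat\mu-\mu\rangle|>C\Lambda^{3/2}\|\theta\|/N\big)\le e^{-\Lambda}.
$$

*Proof.* Put $a=8\Lambda$. Given vectors $v_1,v_2,\dots$ in the unit ball, set $W_0=0$ and $W_t=W_{t-1}+\epsilon_tv_t$. Here $\epsilon_t$ is a random sign with conditional mean $-\langle W_{t-1},v_t\rangle/a$. If this number is outside $[-1,1]$, declare failure and choose the remaining signs arbitrarily.

Let $f_t(\theta)=\mathbb E[e^{\langle\theta,W_t\rangle};\text{ no failure up to }t]$. Hoeffding's lemma gives

$$
f_t(\theta)\le e^{\langle\theta,v_t\rangle^2/2}\,f_{t-1}\big(\theta-\langle\theta,v_t\rangle v_t/a\big).
$$

The last argument has squared norm at most $\|\theta\|^2-\langle\theta,v_t\rangle^2/a$. By induction, $f_t(\theta)\le e^{a\|\theta\|^2/2}$. Consequently, a first failure at any given step has probability at most $2e^{-a/2}$.

Pad the list with zeros to a power of two $n'<2n$, and halve it repeatedly until $N$ vectors remain. To halve a list of length $p\ge2N$, pair its elements and split the pairs into blocks of $\ell=\max(1,N^2/p)$. In each block, run the walk on the half-differences of the pairs, and let each sign select the surviving element. This takes $O(p\ell)=O(p+N^2)$ inner products.

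The mean changes by $2/p$ times the sum of the final positions of the $p/(2\ell)$ walks. Off the failure event, its conditional moment generating function is therefore at most

$$
e^{a\|\theta\|^2/(p\ell)}\le e^{a\|\theta\|^2/N^2}.
$$

Multiply these bounds over the $O(\log n)$ halvings and apply Chernoff's bound. There are at most $n'$ steps in all, so failure has probability at most $e^{-\Lambda}/2$. Finally, let $\hat\mu$ be $n'/n$ times the mean of the survivors. ∎

### A.2 Proof of Lemma 1

**(i)** Let $N$ be the first power of two above $C\Lambda^{3/2}/b$. If $N>n$, compute $\mathbf G$ exactly, using $O(n^2)=\widetilde O(b^{-2})$ calls.

Otherwise, apply Lemma 2 four times independently to obtain $\hat\mu_{xy},\hat\mu_x,\hat\mu_y,\hat\mu_y'$. Set

$$
\hat G_{ij}=\big\langle\hat\mu_{xy}-\hat\mu_x\otimes\hat\mu_y,\ \partial_j\phi(\mathbf x_i)\otimes(\psi(\mathbf y_i)-\hat\mu_y')\big\rangle .
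$$

This is affine in each of the four estimates, and each estimate has norm at most two. Replace them by the true means one at a time. Each replacement changes the expression by a linear functional of the error in that estimate. The functional has norm at most six and is independent of the estimate. Lemma 2 and a union bound give the required accuracy.

Precompute $\langle\hat\mu_y,\hat\mu_y'\rangle$, and $\langle\psi(\mathbf y_l),\hat\mu_y'\rangle$ for $l$ in the support of $\hat\mu_{xy}$. This takes $O(N^2)$ calls, after which a row takes $O(N)$. Features of $\mathbf y$ are handled symmetrically.

The same argument approximates the $m_i$ at the same costs.

**(ii)** If $b\ge n^{-1/2}$, use (i). If $b\le n^{-3/2}$, compute everything exactly. In the remaining range, we construct a vector $\hat{\mathbf m}$ that is accurate in fixed linear functionals.

Put $a_s=2^{-s}b\sqrt n$, and let $L\ge1$ be the first index with $a_L^2\le b/\sqrt n$. Then $a_L\ge b/2$ and $L=O(\log n)$. For $s<L$, let $\mathbf m^{(s)}$ approximate $\mathbf m$ entrywise within $a_s$, as in (i). Put $\mathbf m^{(L)}=\mathbf m$. Sample independent sets $J_s$ at rates $4^{-s}$ and define

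$$
\hat m_l=m_l^{(0)}+\sum_{s=1}^L4^s\,\mathbf 1\{l\in J_s\}\,(m_l^{(s)}-m_l^{(s-1)}).
$$

Fix $\mathbf u\in[-1,1]^n$ and condition on the approximations. Level $s$ contributes to $\mathbf u^\top(\hat{\mathbf m}-\mathbf m)/n$ a sum of independent centered terms. They are bounded by $3a_s4^s/n=3b^2/a_s\le6b$. Their total variance is at most $9a_s^24^s/n=9b^2$. Bernstein's inequality bounds the total error by $C\Lambda^2b$.

Apply this with $\mathbf u=\mathbf 1$ and with each vector $(\partial_jK_x(\mathbf x_i,\mathbf x_l))_l$. In (2), use $\hat{\mathbf m}$ for the terms $m_l$ and $\bar m$, and compute $m_i$ exactly. Each row takes $O(n)$ calls and has error $O(\Lambda^2b)$.

A level $s<L$ costs $\widetilde O(n+a_s^{-2}+n4^{-s}/a_s)=\widetilde O(\sqrt n/b)$ calls. The exact level costs $\widetilde O(n+n^24^{-L})$, and $n^24^{-L}=na_L^2/b^2\le\sqrt n/b$. Starting from $b/(C\Lambda^2)$ instead of $b$ finishes the proof. ∎

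### A.3 Proof of Theorem 1(a)

**Cost.** Level $s$ evaluates $\widetilde O(n4^{-s})$ rows. If $b_s^{-2}\le n/\eta$, Lemma 1(i) costs $\widetilde O(n/\eta)$ calls. Otherwise $4^s>n\eta$, so there are only $\widetilde O(1/\eta)$ rows. Lemma 1(ii) then costs $\widetilde O(n/\eta)$, because $\sqrt n/b_s\le n/\eta$.

Each $\hat\Psi_s$ is piecewise linear with $\widetilde O(n)$ breakpoints. Sorting and convex hulls give all the minima (4), and then $\tilde F$, in $\widetilde O(n)$ operations per score vector.

**Top-$k$ sums.** Condition on approximations satisfying (3). Fix $k$ and let $s=\lfloor\log_4k\rfloor$. Let $A$ index the $k$ largest entries of $\mathbf r^{(s)}$, and let $F_s(k)$ be their sum. Put $\Psi_s(t)=\sum_i(r_i^{(s)}-t)_+$ and

$$
E(t):=kt+\Psi_s(t)-F_s(k)=\sum_{i\in A}(t-r_i^{(s)})_++\sum_{i\notin A}(r_i^{(s)}-t)_+. \tag{6}
$$

Thus $E\ge0$, and $E$ vanishes at the $k$th largest entry, which lies in $[-4,2]$.

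For $1\le u\le s$, let

$$
\Delta_{iu}(t)=(r_i^{(u)}-t)_+-(r_i^{(u-1)}-t)_+ .
$$

By (3), this is nonnegative and bounded by both $6b_u$ and $(r_i^{(s)}-t)_+$. Using the first bound on $A$ and the second outside it gives

$$
\sum_i\Delta_{iu}(t)\le6kb_u+E(t).
$$

The centered level-$u$ summands of $\hat\Psi_s(t)$ are bounded by $\beta_u=6\cdot4^ub_u=6\eta2^u$. Their total variance is at most

$$
\beta_u\sum_i\Delta_{iu}(t)\le36\eta^2k+\beta_uE(t).
$$

Apply Bernstein's inequality and sum over $u$, using $2^s\le\sqrt k$. This gives

$$
\begin{aligned}
|\hat\Psi_s(t)-\Psi_s(t)|&\le C\Lambda^{3/2}\eta\sqrt k+C\big(\Lambda\eta\sqrt k\,E(t)\big)^{1/2}\\
&\le C\Lambda^{3/2}\eta\sqrt k+E(t).
\end{aligned} \tag{7}
$$

The minimum in (4) is attained at an endpoint or at one of the values $r_i^{(u)}$. This set of $O(n\log n)$ thresholds is independent of the sets $I_u$. By a union bound, (7) holds on it for all $k$ and all score vectors.

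Equations (6) and (7) give $\hat F(k)\ge F_s(k)-C\Lambda^{3/2}\eta\sqrt k$. Evaluating at the $k$th largest entry, where $E=0$, gives the corresponding upper bound. Also, (3) implies $0\le F(k)-F_s(k)\le4kb_s\le8\eta\sqrt k$. Hence

$$
|\hat F(k)-F(k)|\le\eta'\sqrt k,\qquad\eta'=C\Lambda^{3/2}\eta .
$$

**Reconstruction.** The sequence $F$ is concave and nondecreasing, with $F(0)=0$. Therefore

$$
\tilde F(k)\le F(k)\le\tilde F(k)+2\eta'\sqrt k .
$$

Let $w_k=\sqrt k-\sqrt{k-1}$. This sequence is decreasing, its partial sums are $\sqrt k$, and $\|\mathbf w\|_2^2\le1+\log n$. The last display says that $\tilde{\mathbf r}$ is weakly majorized by $\mathbf r$, which is weakly majorized by $\tilde{\mathbf r}+2\eta'\mathbf w$.

For nonnegative vectors, weak majorization implies membership in the convex hull of the signed permutations of the larger vector (Marshall et al., 2011, Chapter 4). Every convex summary therefore satisfies

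$$
\Phi(\tilde{\mathbf r})\le\Phi(\mathbf r)\le\Phi(\tilde{\mathbf r}+2\eta'\mathbf w)\le\Phi(\tilde{\mathbf r})+2\eta'\sqrt{1+\log n}.
$$

Take $\eta=c\tau/\Lambda^2$. ∎

### A.4 Proof of Theorem 1(b) and (c)

**(b)** Take $\eta=c\tau/\Lambda^{1/4}$. If $\eta<n^{-1/2}$, exact computation fits the budget. Otherwise $b_0\ge\eta/\sqrt n$ and $b_L\ge\eta/(2\sqrt n)$. Each level then costs

$$
\widetilde O(n+b_s^{-2}+T_s/b_s)=\widetilde O(n/\eta^2+n/b_0)=\widetilde O((n/\eta)^{4/3}).
$$

The transition matrices have $O(1/b_s)$ nonzero entries, so forming (5) fits the arithmetic budget.

Condition on $|q_i^{(s)}-r_i|\le2b_s$ for all $i,s$. Then $|q_i^{(s)}-q_i^{(s-1)}|\le6b_s$. The joint distribution $Q_s$ of $(q^{(s-1)},q^{(s)})$ thus has only $O(1/b_s)$ atoms. Let $\hat Q_s$ be its sampled version. Cauchy–Schwarz and the bounded-differences inequality give, with high probability,

$$
\|\hat Q_s-Q_s\|_1\le C\sqrt{\Lambda/(b_sT_s)}=:\zeta_s .
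$$

Replacing the first marginal of $\hat Q_s$ by $\lambda_{s-1}$, while keeping the transition $\hat P_s$, changes it by at most $\zeta_s$ in $\ell_1$. Hence, from a common starting point with law $\lambda_{s-1}$, the true and estimated transitions can be coupled to agree except with probability $\zeta_s$.

Define

$$
\lambda^{[s]}=\lambda_s\hat P_{s+1}\cdots\hat P_L,
$$

so that $\lambda^{[0]}=\hat\lambda$ and $\lambda^{[L]}=\lambda_L$. Couple $\lambda^{[s-1]}$ and $\lambda^{[s]}$ as just described, using identical later transitions after agreement. After disagreement, the endpoints are at distance at most $2\sum_{u\ge s}6b_u\le24b_s$. The quadratic Wasserstein distance therefore satisfies

$$
W_2^2(\lambda^{[s-1]},\lambda^{[s]})\le Cb_s^2\zeta_s\le C\sqrt\Lambda\,2^{-s}\frac{b_0^{3/2}}{\sqrt n}=C\sqrt\Lambda\,2^{-s}\frac{\eta^2}n .
$$

Sum the square roots and add $2b_L$. The distance from $\hat\lambda$ to the empirical distribution of $\mathbf r$ is at most $C\Lambda^{1/4}\eta/\sqrt n\le\tau/\sqrt n$.

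On the line, $W_2$ is the $L^2$ distance between quantile functions. Averaging over $n$ equal intervals is an orthogonal projection that fixes the quantile function of $\mathbf r$. Thus $\|\tilde{\mathbf r}-\mathbf r^\downarrow\|_2\le\tau$.

**(c)** For $\tau\ge n^{-1/2}$, apply Lemma 1(i) to all rows with $b=\tau/\sqrt n$. For smaller $\tau$, compute exactly. ∎

## B Proofs of the lower bounds

We encode one bit in the sensitivity of each of $n_0=\lfloor n/2\rfloor$ examples. The bit changes the sensitivity by about $1/M$, and learning it takes about $M$ calls.

### B.1 The hard instances

Fix an integer $M$ with $C\log n\le M\le n_0$, known offsets $h_i\in[0,1]$, and bits $B\in\{0,1\}^{n_0}$. Let $e_0,e_1,\dots,e_M$ be orthonormal. Take $x_i=i$ and $\psi(y)=y$. There are two kinds of examples.

- The $n_0$ *targets* have $y_i=1$, $\phi(x_i)=0$ and $\phi'(x_i)=(h_ie_0+a_i)/3$. The vector $a_i$, specified below, is orthogonal to $e_0$.
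- The $n_0$ *sources* have $y_l=-1$ and $\phi'(x_l)=0$. For each color $p\in\{1,\dots,M\}$, exactly $\lfloor n_0/M\rfloor$ of them have $\phi(x_l)=-(e_0+e_p)/\sqrt2$. The others have $\phi(x_l)=0$.

If $n$ is odd, add one example with $y=0$ and $\phi=\phi'=0$. Extend the feature map smoothly by

$$
\phi(x)=\sum_i\chi(x-i)\big[\phi(x_i)+(x-i)\phi'(x_i)\big],
$$

where $\chi$ is a smooth bump supported in $(-1/2,1/2)$ and equal to one near zero. Then $\mu_y=0$ and

$$
\mathcal C=\kappa\Big(e_0+\frac1M\sum_{p=1}^Me_p\Big),\qquad\kappa=\frac{M\lfloor n_0/M\rfloor}{n\sqrt2}\in[1/9,1].
$$

Given $B$, the vectors $a_i$ are drawn independently as follows.

- In Model F, put $u=M^{-1/2}\sum_{p=1}^Me_p$ and $a_i=(g_i+B_iu)/\sqrt M$. Here $g_i$ is standard Gaussian on the orthogonal complement of $u$ in $\operatorname{span}(e_1,\dots,e_M)$.
- In Model K, draw a uniform color $p_i$. Put $a_i=e_{p_i}$ if $B_i=1$. Otherwise let $a_i$ be a new unit vector orthogonal to all the others.

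In both cases $\sum_{p=1}^M\langle a_i,e_p\rangle=B_i$. By (1), with $\gamma=\kappa/3$,

$$
r_i=\gamma\,(h_i+B_i/M)\ \text{ for targets},\qquad r_i=0\ \text{ otherwise}. \tag{8}
$$

Assumption (B) always holds in Model K. In Model F, a chi-square tail bound shows that it holds with probability at least $1-n^{-5}$. On the exceptional event, we simply stop the algorithm at its budget.

### B.2 Most bits remain hidden

**Lemma 3.** *In either model, let an algorithm make $q\le c\,n_0M/\log n$ calls. There is a random variable $\mathcal T$ that determines its output, a set $U$ of targets, and the bits outside $U$, with the following properties.*

*(i) If the bits are i.i.d. Bernoulli$(\pi)$, then, given $\mathcal T$, the bits in $U$ are still i.i.d. Bernoulli$(\pi)$.*

*(ii) For every $B$, $\mathbb E(|U|\mid B)\ge7n_0/8$.*

*Proof.* Include the algorithm's random seed in $\mathcal T$. Calls concerning $K_y$ carry no information.

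**Model K.** A call depends on the vectors attached to at most two examples. Its answer is known in advance unless they are distinct and have the same color.

We strengthen the oracle to report whether the two colors agree. It also *opens* a target, revealing its color and bit, once that target has been in an agreeing pair or in $\lfloor M/2\rfloor$ calls. Let $\mathcal T$ be this transcript and $U$ the unopened targets. The probability of a transcript does not depend on the bits in $U$, which proves (i).

Consider a call involving an unopened target. Given $B$, the past and all other colors, its color is uniform on at least $M/2$ possibilities. Agreement therefore has probability at most $2/M$. The expected number of opened targets is at most

$$
\frac{4q}M+\frac{2q}{\lfloor M/2\rfloor}\le\frac{n_0}8 .
$$

**Model F.** The random features are $\langle\omega_t,\phi(\cdot)\rangle$ for independent standard Gaussian vectors $\omega_t$. At most $n^2$ are used. Reveal all these vectors in advance and condition on them. Every informative call is now a linear measurement of a single $g_i+B_iu\in\mathbb R^M$. Its direction is a coordinate vector or the projection of some $\omega_t$ to $\mathbb R^M$.

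Put $\ell=\lfloor c_1M/\log n\rfloor$ for a small constant $c_1$. We have $\ell\ge1$ when the constant in $M\ge C\log n$ is large enough. With probability at least $0.99$, every subspace $V$ spanned by at most $\ell$ available directions satisfies

$$
\|P_Vu\|^2\le1/100. \tag{9}
$$

To see this, fix $\ell$ coordinate vectors and $\ell$ feature vectors. The coordinates contribute $\ell/M\le1/200$ to the squared projection. In their orthogonal complement, the features span a uniformly random $\ell$-dimensional subspace. Its contribution is at most a $\mathrm{Beta}(\ell/2,(M-2\ell)/2)$ variable, which exceeds $1/200$ with probability at most $e^{-cM}$. A union bound over at most $n^{3\ell}$ choices proves (9).

Compare two bit vectors differing only at $i$, and stop just before the $(\ell+1)$th measurement of target $i$. For fixed directions spanning $V$, the measurements amount to a Gaussian vector with mean $B_iP_Vu$ and covariance $I_V-(P_Vu)(P_Vu)^\top$. The Kullback–Leibler divergence between the two cases is

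$$
\frac{\|P_Vu\|^2}{2(1-\|P_Vu\|^2)}.
$$

The conditional divergence of one further measurement is the increment of this expression, regardless of the earlier answers. By the chain rule and (9), the stopped adaptive transcripts have divergence at most $1/198$. Pinsker's inequality bounds their total variation distance by $0.051$.

Let $\varepsilon_i(B)$ be the distance between the complete transcripts, including the feature vectors. Then

$$
\varepsilon_i(B)\le0.061+\mathbb P_B(\text{target }i\text{ is measured more than }\ell\text{ times}).
$$

Consequently,

$$
\sum_i\varepsilon_i(B)\le0.061\,n_0+q/\ell\le n_0/8. \tag{10}
$$

Each answer concerns one target, and the targets are independent given $B$. With respect to a dominating measure, the density of a transcript $t$ therefore factors as $\prod_if_i(t\mid B_i)$. Independently for each $i$, put $i$ in $U$ with probability

$$
\frac{\min\{f_i(t\mid0),f_i(t\mid1)\}}{f_i(t\mid B_i)}.
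$$

Let $\mathcal T$ consist of $t$, $U$ and the bits outside $U$. For $i\in U$, the $i$th factor in its density is the minimum above, which does not depend on $B_i$. This proves (i). Finally, $\mathbb P(i\notin U\mid B)=\varepsilon_i(B)$, so (10) proves (ii). ∎

### B.3 Proof of Theorem 2

Repeat a given algorithm $O(\log n)$ times, with fresh randomness. Select an output within $2\tau$ of a majority of the outputs, if there is one, and project it onto $[0,2\sqrt n]$ in part (a), or $[0,2]^n$ in parts (b) and (c). On the instances above, the error is at most $3\tau$ except with probability $2n^{-5}$. Since $\tau\ge1/n$, the mean squared error is at most $10\tau^2$ for every $B$.

Suppose the original algorithm makes fewer than $c\,nM/\log^2n$ calls. Lemma 3 then applies to the repeated algorithm. We obtain a contradiction for a suitable $M$ in each part. Write $b=\gamma/M$.

**(a)** Set $h_i=0$, and let $\nu(k)$ be the norm of a vector with $k$ ones and zeros elsewhere. Symmetric norms are monotone, so $\Delta(k)=\nu(k+1)-\nu(k)\ge0$. By (8), $\Phi(\mathbf r)=b\,\nu(|B|)$, where $|B|=\sum_iB_i$.

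Draw i.i.d. Bernoulli$(\pi)$ bits and put $Z=\sum_{i\in U}(B_i-\pi)$. Lemma 3(i) gives $\mathbb E(Z\mid\mathcal T)=0$ and $\mathbb EZ^2\le n_0\pi$. The output is a function of $\mathcal T$, so Cauchy–Schwarz gives

$$
b\,\mathbb E[\nu(|B|)Z]\le\sqrt{10}\,\tau\sqrt{n_0\pi}.
$$

For each $i\in U$, condition on $\mathcal T$ and on the other bits. Summing over $i$ and then using Lemma 3(ii), we obtain

$$
\begin{aligned}
\mathbb E[\nu(|B|)Z]&=\pi\,\mathbb E\big[\#\{i\in U:B_i=0\}\,\Delta(|B|)\big]\\
&\ge\frac{3n_0\pi}8\,\mathbb E\big[\Delta(|B|)\,\mathbf 1\{|B|\le n_0/2\}\big].
\end{aligned}
$$

Thus, for every $0<\pi<1$,

$$
\mathbb E\big[\Delta(|B|)\,\mathbf 1\{|B|\le n_0/2\}\big]\le\frac{C\tau}{b\sqrt{n_0\pi}}. \tag{11}
$$

Fix an integer $1\le k\le n_0/2$ and put $\pi_0=k/(n_0+1)$. A binomial distribution with integer mean has that mean as a median. Hence, for $j<k$,

$$
\int_0^{\pi_0}\mathbb P(\mathrm{Bin}(n_0,\pi)=j)\,d\pi=\frac{\mathbb P(\mathrm{Bin}(n_0+1,\pi_0)\ge j+1)}{n_0+1}\ge\frac1{2(n_0+1)}.
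$$

Integrating (11) over $(0,\pi_0)$ now gives $\nu(k)\le C(\tau/b)\sqrt k$. Subadditivity extends this to all $k\le n$, with a larger constant.

For a nonnegative, nonincreasing vector $\mathbf z$, put $z_{n+1}=0$. With $\mathbf w$ as in Appendix A.3,

$$
\Phi(\mathbf z)\le\sum_k(z_k-z_{k+1})\nu(k)\le\frac{C\tau}b\langle\mathbf z,\mathbf w\rangle\le\frac{C\tau\sqrt{\log n}}b\|\mathbf z\|_2 .
$$

The Lipschitz constant of $\Phi$ is one, so $1\le C\tau M\sqrt{\log n}$. This is false for $M=\lfloor c/(\tau\sqrt{\log n})\rfloor$ with $c$ small enough.

**(b)** Split the targets as evenly as possible into $\lfloor M/2\rfloor$ groups, each of size at most $Cn/M$. In group $j$, put $h_i=(2j-1)/M$. Use uniform bits.

Each group occupies a known block of the sorted vector, and that block is determined by its number $N_j$ of ones. Draw $B,B'$ independently given $\mathcal T$. By (8),

$$
\|\mathbf r^\downarrow-\mathbf r'^\downarrow\|_2^2=b^2\sum_j|N_j-N_j'|.
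$$

Let $U_j$ be the part of $U$ in group $j$. By Lemma 3(i), $N_j-N_j'$ is conditionally a difference of two independent $\mathrm{Bin}(|U_j|,1/2)$ variables. Therefore

$$
\mathbb E(|N_j-N_j'|\mid\mathcal T)\ge c\sqrt{|U_j|}\ge c\,|U_j|\sqrt{M/n}.
$$

Any estimator based on $\mathcal T$ has mean squared error at least half the expected squared distance between the two draws. With Lemma 3(ii), this gives

$$
10\tau^2\ge c\,b^2\sqrt{nM}\ge c\sqrt n\,M^{-3/2}.
$$

This is false for $M=\lfloor c(n/\tau^4)^{1/3}\rfloor$ with $c$ small enough.

**(c)** Set $h_i=0$ and use uniform bits. Given $\mathcal T$, each coordinate in $U$ has variance $b^2/4$. Hence $10\tau^2\ge7n_0b^2/32$, which is false for $M=\lfloor c\sqrt n/\tau\rfloor$ with $c$ small enough.

In each part, the stated range of $\tau$ ensures $C\log n\le M\le n_0$ for large $n$. Substituting these values into $c\,nM/\log^2n$ proves the theorem. ∎
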